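# The Price of Affine Invariance in Large Margin Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A support vector machine (SVM) learns from $O(1/\gamma^2)$ examples when the data has margin $\gamma$, but an invertible linear transformation of the inputs can destroy this guarantee. This article determines the worst-case factor by which the sample size must grow when the transformation is an unknown element of a given group. The answer covers every split reductive group, including rescalings of features and mode-wise transformations of matrices and tensors. Up to universal constants, the factor is the dimension plus the logarithm of the degree of an algebraic variety attached to the group. The Hilbert function of the same variety governs the trade-off between examples and computation. A semi-definite program that whitens tensor products of examples attains this trade-off on every distribution. Matching lower bounds are proved for low-degree polynomials and for statistical query algorithms. For $m\times m$ matrices with constant margin under unknown row and column transformations, $\Theta(m)$ examples are necessary and sufficient, and $O(m+m^2/t)$ suffice in time $m^{O(t)}$. Efficient learners in the two restricted models need nearly $m^2$, as many as if every linear transformation were allowed.

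**Keywords:** Support Vector Machines, Relative Margin, Affine Invariance, Data-Dependent Regularization, Statistical-Computational Trade-offs.

## 1. Introduction

The appeal of large margin classification is that its guarantees do not involve the dimension. If two classes in $\mathbb R^d$ are separated by a margin $\gamma$ relative to the radius of the data, an SVM reaches small constant error from $O(1/\gamma^2)$ examples (Vapnik, 1995). This presumes that the data arrives in suitable coordinates. Features may instead be recorded in arbitrary units, and the channels of a signal may be mixed by an unknown matrix.

Shivaswamy and Jebara (2010) pointed out that an adversary can exploit this weakness. They proposed measuring the margin relative to the spread of the data, either by whitening or with the relative margin machine (RMM). They also showed that the best affine transformation for the radius-margin criterion can be taken to have rank one. Their risk bounds retain part of the Euclidean regularizer, so they leave open what invariance costs. Protection against every linear map costs a factor of order $d$, which forfeits the benefit of the margin. Often, however, the unknown transformation belongs to a much smaller group $G$.

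This article computes the cost for every split reductive group. When $G$ acts irreducibly, the result is as follows. Let $h(s)$ be the dimension of the span of the $s$-th tensor powers of the highest weight vectors of $G$. Weyl's formula gives this number explicitly. Put
$$\kappa_t=\min_{1\le s\le t}\; s\,h(s)^{1/s}.$$
An exactly $G$-invariant learner succeeds with $n=O(\kappa_t/\gamma^2)$ examples in time $(nd)^{O(t)}$. Already at margin $1/3$, every learner needs $\Omega(\kappa_\infty)$ examples. Polynomials of degree $t$, and algorithms making $2^{O(t)}$ statistical queries, obey lower bounds of order $\kappa_{O(t)}$. All constants are independent of the group and the dimension.

The two extreme groups have been studied extensively, mostly in on-line learning. Ross et al. (2013) gave algorithms invariant to rescaling of features. The second-order perceptron (Cesa-Bianchi et al., 2005) whitens the data, and Luo et al. (2016) showed that full invariance forces a dependence on the dimension. Kronecker-factored preconditioners lie between these extremes and are common in practice (Martens and Grosse, 2015; Gupta et al., 2018).

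Searching over transformations is also a form of kernel learning. Srebro and Ben-David (2006) and Ying and Campbell (2009) bound its cost by the pseudo-dimension of the kernel family. For matrix data this amounts to counting the order $m^2$ parameters of $G$. Cortes et al. (2010) obtain a logarithmic cost for convex combinations of finitely many kernels. These results do not determine the cost for a general group or its dependence on running time. A separate literature concerns transformations that preserve the label (Sokolić et al., 2017; Shao et al., 2022). No such assumption is made here.

Several ingredients of the proofs have precedents. The decomposition in Section 2.3 rests on the resolution of the identity by coherent states (Perelomov, 1986). Barvinok (2002, 2003) approximated norms and suprema over orbits through tensor powers. Linearization in tensor powers is used to find points on linear sections of varieties (Kipnis and Shamir, 1999; Johnston et al., 2023). Barak and Moitra (2016) obtained learning algorithms by bounding the Rademacher complexity of sum-of-squares relaxations. The hard distributions are labeled versions of the negatively spiked model of Bandeira et al. (2020), which has also been applied to sparse regression (Kelner et al., 2024; Buhai et al., 2024). Two steps connect these ideas here. The data is whitened *after* lifting, which removes all dependence on its covariance. The Gindikin–Karpelevich formula is then compared with Weyl's formula, which shows that the same Hilbert function controls the lower bounds.

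Section 2 defines the price of invariance and relates it to relative margin. Section 3 presents the learner, and Section 4 proves the upper and lower bounds. Examples appear in Section 5 and conclusions in Section 6. Standard facts about Lie groups and one proof are deferred to the Appendix.

**Notation** Vectors and matrices are set in boldface, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The superscripts $\top$, $*$ and $+$ denote transpose, conjugate transpose and pseudo-inverse. For a random variable, $\|\cdot\|_u$ is the $L_u$ norm. The symbols $\lesssim$ and $\asymp$ hide universal constants. Translations can be included by appending a constant feature, so only linear maps are considered.

## 2. Motivation

### 2.1 One example under three groups

Suppose the inputs are isotropic noise in every direction except one, $\mathbf v$, along which the classes form two thin parallel slabs. The absolute margin is tiny, while the margin relative to the spread along $\mathbf v$ is constant. Shrinking everything orthogonal to $\mathbf v$ turns this relative margin into an absolute one.

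Whether a group can do the shrinking depends on $\mathbf v$. Rescalings of features can do it when $\mathbf v$ is a coordinate axis. General linear maps can always do it. Row and column transformations of $m\times m$ matrices can do it when $\mathbf v$ has rank one. Counting candidates suggests sample sizes $\ln d$, $d$ and $m$ respectively. In the last case, however, the learner must in effect find a rank-one matrix nearly orthogonal to all the examples. Computation therefore has to be part of the question.

### 2.2 The price of invariance

**Definition 1** *A distribution on $\mathbb R^d\times\{\pm1\}$ has $G$-margin $\gamma\in(0,1]$ if, for some $\mathbf A\in G$ and $\mathbf w\in\mathbb R^d$,*
$$y\,\mathbf w^\top\mathbf A\mathbf x\ge1\quad\text{and}\quad\|\mathbf w\|\,\|\mathbf A\mathbf x\|\le1/\gamma\qquad\text{almost surely.}$$
*Let $n_G(\gamma)$ be the least sample size with which some learner has expected error at most $1/4$ on every such distribution. The price of $G$ is $\operatorname{price}(G):=\sup_\gamma\gamma^2n_G(\gamma)$.*

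A learner is *$G$-invariant* if its predictions are unchanged when one element of $G$ is applied to all training and test inputs. An invariant learner that handles ordinary margin $\gamma$ also handles $G$-margin $\gamma$, so it needs at least $n_G(\gamma)$ examples.

**Definition 2** *A connected Lie group $G$ of $d\times d$ real matrices is split if its Lie algebra is closed under transposition and has a maximal abelian subalgebra $\mathfrak a$ consisting of symmetric matrices.*

This includes products of general linear groups (with positive determinant) acting on direct sums of tensor spaces. For a split group there is an orthogonal decomposition
$$\mathbb R^d=\bigoplus_{\lambda\in\Lambda}V_\lambda\otimes\mathbb R^{m_\lambda},$$
where the $V_\lambda$ are irreducible and have distinct highest weights $\lambda$ (Appendix A). An input $\mathbf x$ is thus a list of matrices $\mathbf X_\lambda$ with $m_\lambda$ columns in $V_\lambda$, and $\mathbf A\in G$ acts by $\mathbf X_\lambda\mapsto\mathbf A_\lambda\mathbf X_\lambda$.

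Let $\mathbf v_\lambda\in V_\lambda$ be a unit highest weight vector. Let $\mathcal X_\lambda$ be the cone of complex multiples of its images under the complexified group. In the three examples above, these cones are the coordinate axes, the whole space and the rank-one matrices.

**Definition 3** *For $1\le t\le\infty$, with $s$ ranging over integers,*
$$h_\lambda(s):=\dim\operatorname{span}\{\mathbf v^{\otimes s}:\mathbf v\in\mathcal X_\lambda\},\qquad \kappa_t(\lambda):=\min_{1\le s\le t}s\,h_\lambda(s)^{1/s},$$
$$\kappa_t(G):=\ln|\Lambda|+\max_{\lambda\in\Lambda}\kappa_t(\lambda).$$

### 2.3 Motivation from learning the transformation

Fix inputs $\mathbf x_1,\dots,\mathbf x_N$. Call $\mathbf z\in\mathbb C^N$ an *atom of type $\lambda$* if $z_i=\mathbf v^\top\mathbf X_{i\lambda}\mathbf b$ for all $i$, where
$$\mathbf v\in\mathcal X_\lambda,\qquad\mathbf b\in\mathbb C^{m_\lambda},\qquad\|\mathbf b\|\le1,\qquad\sum_{i=1}^N\|\mathbf X_{i\lambda}^\top\mathbf v\|^2\le1.\tag{1}$$
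The norm of $\mathbf v$ is unconstrained. Only the spread of the data along $\mathbf v$ is bounded, as in relative margin methods. The next lemma plays the role, for a general group, of the rank-one lemma of Shivaswamy and Jebara (2010).

**Lemma 4** *If $\mathbf A\in G$ and $\|\mathbf w\|^2\sum_i\|\mathbf A\mathbf x_i\|^2\le1$, then $(\mathbf w^\top\mathbf A\mathbf x_i)_{i\le N}$ lies in the closed convex hull of the atoms.*

**Proof** By (A2), there is a random $\mathbf e_\lambda\in\mathcal X_\lambda$ with $\mathbf E[\bar{\mathbf e}_\lambda\mathbf e_\lambda^\top]=\mathbf I$. Write $\mathbf W_\lambda$ for the components of $\mathbf w$, and set $\mathbf u_\lambda=\mathbf A_\lambda^\top\mathbf e_\lambda$ and $\mathbf b_\lambda=\mathbf W_\lambda^\top\bar{\mathbf e}_\lambda$. Since $\mathbf A^\top\in G$, the vector $\mathbf u_\lambda$ lies in $\mathcal X_\lambda$. Moreover,
$$\mathbf w^\top\mathbf A\mathbf x_i=\sum_\lambda\operatorname{tr}(\mathbf A_\lambda\mathbf X_{i\lambda}\mathbf W_\lambda^\top)=\sum_\lambda\mathbf E[\mathbf u_\lambda^\top\mathbf X_{i\lambda}\mathbf b_\lambda].$$
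The vector $(\mathbf u_\lambda^\top\mathbf X_{i\lambda}\mathbf b_\lambda)_i$ is an atom multiplied by $c_\lambda=\|\mathbf b_\lambda\|(\sum_i\|\mathbf X_{i\lambda}^\top\mathbf u_\lambda\|^2)^{1/2}$. The Cauchy–Schwarz inequality gives
$$\Big(\sum_\lambda\mathbf Ec_\lambda\Big)^2\le\sum_\lambda\|\mathbf W_\lambda\|^2\sum_{\lambda,i}\|\mathbf A_\lambda\mathbf X_{i\lambda}\|^2\le1.$$
Since zero is an atom, the claim follows. ■

## 3. From whitening to lifted whitening

Optimizing over atoms is a non-convex problem. This section encloses them in a hierarchy of tractable convex sets.

### 3.1 Whitening tuples of examples

Fix $\lambda$ and $s$. Let $\mathbf P$ be the orthogonal projection of $V_\lambda^{\otimes s}$ onto the span in Definition 3. It is a real matrix of rank $h_\lambda(s)$ and commutes with the group action (A3). For a tuple $J=(i_1,\dots,i_s)\in\{1,\dots,N\}^s$, define
$$\boldsymbol\Xi_J=\mathbf P(\mathbf X_{i_1\lambda}\otimes\cdots\otimes\mathbf X_{i_s\lambda}),\qquad\mathbf S=\sum_J\boldsymbol\Xi_J\boldsymbol\Xi_J^\top.$$
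The whitened Gram matrix of these tuples, with a small ridge added, is
$$(\boldsymbol\Omega_{\lambda,s})_{JJ'}=\operatorname{tr}(\boldsymbol\Xi_J^\top\mathbf S^+\boldsymbol\Xi_{J'})+N^{-s}\,1[J=J'].\tag{2}$$
When $s=1$ and $G$ is the general linear group, the first term is the kernel of an SVM on fully whitened data.

**Lemma 5** *The matrix $\boldsymbol\Omega_{\lambda,s}$ is positive definite, has trace at most $2h_\lambda(s)$, and is unchanged when an element of $G$ is applied to all inputs. Every atom $\mathbf z$ of type $\lambda$ satisfies $\|\mathbf z\|\le1$ and $(\mathbf z\mathbf z^*)^{\otimes s}\preceq\boldsymbol\Omega_{\lambda,s}$.*

**Proof** The matrices $\boldsymbol\Xi_J^\top\mathbf S^+\boldsymbol\Xi_{J'}$ are the blocks of the orthogonal projection onto the row space of the concatenation of all the $\boldsymbol\Xi_J$. This projection has rank at most $h_\lambda(s)$, which gives the trace bound. The first term of (2) is a Gram matrix, so $\boldsymbol\Omega_{\lambda,s}$ is positive definite. Applying $\mathbf A\in G$ multiplies every $\boldsymbol\Xi_J$ on the left by the invertible matrix $\mathbf A_\lambda^{\otimes s}$, which preserves the row space.

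The bound $\|\mathbf z\|\le1$ follows from (1). Since $\mathbf P\mathbf v^{\otimes s}=\mathbf v^{\otimes s}$,
$$(\mathbf z^{\otimes s})_J=(\mathbf v^{\otimes s})^\top\boldsymbol\Xi_J\mathbf b^{\otimes s},\qquad\|\mathbf S^{1/2}\mathbf v^{\otimes s}\|^2=\Big(\sum_i\|\mathbf X_{i\lambda}^\top\mathbf v\|^2\Big)^s\le1.$$
The columns of $\boldsymbol\Xi_J$ lie in the range of $\mathbf S$. Hence, for every complex vector $\mathbf c$,
$$|\mathbf c^*\mathbf z^{\otimes s}|^2\le\Big\|(\mathbf S^+)^{1/2}\sum_J\bar c_J\boldsymbol\Xi_J\Big\|^2\le\mathbf c^*\boldsymbol\Omega_{\lambda,s}\mathbf c.\qquad■$$

### 3.2 The lifted relative margin machine

Let $\boldsymbol\zeta\in\mathbb C^N$ be a variable. A *pseudo-expectation of order $s$* is a linear functional $\mathcal L$ on real polynomials of degree at most $2s$ in $(\operatorname{Re}\boldsymbol\zeta,\operatorname{Im}\boldsymbol\zeta)$, with $\mathcal L(1)=1$ and $\mathcal L(q^2)\ge0$ whenever $\deg q\le s$. It extends linearly to complex coefficients and acts entrywise on matrices.

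**Definition 6** *Given a level $t$, let $s_\lambda$ attain the minimum in $\kappa_t(\lambda)$. Let $\mathcal Z_\lambda$ be the set of vectors $\mathcal L(\operatorname{Re}\boldsymbol\zeta)$ of norm at most one, where $\mathcal L$ has order $s_\lambda$ and*
$$\mathcal L\big((\boldsymbol\zeta\boldsymbol\zeta^*)^{\otimes s_\lambda}\big)\preceq\boldsymbol\Omega_{\lambda,s_\lambda}.\tag{3}$$
*Let $\mathcal Z$ be the convex hull of $\bigcup_\lambda\mathcal Z_\lambda$.*

Constraint (3) bounds $\mathcal L(\|\boldsymbol\zeta\|^{2s_\lambda})$ and hence all pseudo-moments, so $\mathcal Z$ is compact. By Lemma 5, evaluation at an atom is a feasible $\mathcal L$. Thus $\mathcal Z$ contains every vector in Lemma 4.

The learner uses $2n-1$ training examples and sets $N=2n$. The first $n$ keep their labels. The other $n-1$ inputs and the test input occupy positions $n+1,\dots,2n$, with the test input at a uniformly random position $j$ among them. The learner solves
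$$\min_{\mathbf z\in\mathcal Z,\ \boldsymbol\xi\ge\mathbf 0}\ \frac1n\sum_{i=1}^n\xi_i\qquad\text{s.t.}\quad\frac{\sqrt{2n}}{\gamma}\,y_iz_i\ge1-\xi_i\quad\forall\,1\le i\le n,\tag{4}$$
and predicts $\operatorname{sign}(z_j)$. By Lemma 5, it is $G$-invariant.

### 3.3 Implementation

Problem (4) is a semi-definite program. To represent the convex hull, write $\mathbf z=\sum_\lambda\mathcal L_\lambda(\operatorname{Re}\boldsymbol\zeta)$ with $\mathcal L_\lambda(1)=\theta_\lambda$ and $\sum_\lambda\theta_\lambda=1$. Then multiply the norm bound and the right side of (3) by $\theta_\lambda$. The program has size $|\Lambda|(2n)^{O(t)}$, and the ridge in (2) makes it strictly feasible.

The range of $\mathbf P$ is generated from $\mathbf v_\lambda^{\otimes s}$ by repeatedly applying a basis of the Lie algebra. Given the decomposition of $\mathbb R^d$, forming (2) and solving (4) to accuracy $1/(4n)$ therefore takes $(nd)^{O(t)}$ arithmetic operations per prediction.

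## 4. Risk bounds

### 4.1 Gaussian complexity

For $\mathcal T\subset\mathbb R^N$, write $\omega(\mathcal T)=\mathbf E\sup_{\mathbf z\in\mathcal T}\mathbf g^\top\mathbf z$, where $\mathbf g$ is a standard Gaussian vector.

**Theorem 7** *For all inputs $\mathbf x_1,\dots,\mathbf x_N$, $\ \omega(\mathcal Z)\le\sqrt{6\kappa_t(G)}$.*

**Proof** Fix $\lambda$ and put $s=s_\lambda$. Let $\boldsymbol\eta=\mathbf g+\mathrm i\mathbf g'$, where $\mathbf g'$ is an independent copy of $\mathbf g$, and let $\ell=\operatorname{Re}(\boldsymbol\eta^*\boldsymbol\zeta)$. Averaging over $\mathbf g'$ inside the supremum shows that $\omega(\mathcal Z_\lambda)\le\mathbf E\sup_{\mathcal L}\mathcal L(\ell)$, where $\mathcal L$ ranges over the pseudo-expectations satisfying (3).

The univariate polynomial $x^{2s}-a^{2s}-2sa^{2s-1}(x-a)$ is non-negative, so it is a sum of squares. Taking $a=\mathcal L(\ell)$ gives $\mathcal L(\ell)^{2s}\le\mathcal L(\ell^{2s})$. The difference $|\boldsymbol\eta^*\boldsymbol\zeta|^{2s}-\ell^{2s}$ is also a sum of squares, by the binomial theorem. Therefore
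$$\mathcal L(\ell)^{2s}\le\mathcal L\big(|\boldsymbol\eta^*\boldsymbol\zeta|^{2s}\big)\le(\boldsymbol\eta^{\otimes s})^*\boldsymbol\Omega_{\lambda,s}\boldsymbol\eta^{\otimes s}.$$
By Wick's formula, $\mathbf E(\boldsymbol\eta\boldsymbol\eta^*)^{\otimes s}$ is $2^ss!$ times the projection onto symmetric tensors. Jensen's inequality and Lemma 5 now give
$$\omega(\mathcal Z_\lambda)\le\big(2^ss!\cdot2h_\lambda(s)\big)^{1/(2s)}\le2\sqrt{\kappa_t(\lambda)}.$$
Each $\mathcal Z_\lambda$ lies in the unit ball, so its support function is 1-Lipschitz. Gaussian concentration (Boucheron et al., 2013) yields $\omega(\mathcal Z)\le\max_\lambda\omega(\mathcal Z_\lambda)+\sqrt{2\ln|\Lambda|}$. The Cauchy–Schwarz inequality completes the proof. ■

### 4.2 Generalization bound

The class $\mathcal Z$ depends on the data, but it treats all $2n$ inputs symmetrically. This is enough for symmetrization.

**Theorem 8** *For any distribution, the expected error of the level $t$ learner is at most*
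$$\inf_{\mathbf A,\mathbf w}\ \mathbf E\max(0,1-y\,\mathbf w^\top\mathbf A\mathbf x)+\frac9\gamma\sqrt{\frac{\kappa_t(G)}n},$$
*where the infimum is over $\mathbf A\in G$ and $\mathbf w$ with $\|\mathbf w\|\|\mathbf A\mathbf x\|\le1/\gamma$ almost surely.*

**Proof** Put $\ell_i(\mathbf z)=\max(0,1-\sqrt{2n}\,y_iz_i/\gamma)$. For any admissible pair $(\mathbf A,\mathbf w)$, Lemma 4 shows that $(\gamma\,\mathbf w^\top\mathbf A\mathbf x_i/\sqrt{2n})_i$ belongs to $\mathcal Z$. The expected training loss of the solution $\hat{\mathbf z}$ is therefore at most the infimum plus $1/(4n)$. Since the test position is uniform, the expected error is at most $\mathbf E\frac1n\sum_{i\le n}\ell_{n+i}(\hat{\mathbf z})$.

Exchanging examples $i$ and $n+i$ preserves their joint distribution and exchanges the corresponding coordinates of $\mathcal Z$. With independent random signs $\sigma_i$,
$$\mathbf E\sup_{\mathcal Z}\frac1n\sum_{i\le n}(\ell_{n+i}-\ell_i)=\mathbf E\sup_{\mathcal Z}\frac1n\sum_{i\le n}\sigma_i(\ell_{n+i}-\ell_i)\le\frac2n\cdot\frac{\sqrt{2n}}\gamma\sqrt{\frac\pi2}\;\mathbf E\,\omega(\mathcal Z).$$
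The last step splits the supremum in two, applies the contraction inequality, and compares signs with Gaussians. Theorem 7 and $2\sqrt{6\pi}+\frac14<9$ finish the proof. ■

### 4.3 Hard distributions

Fix $\lambda$, write $h=h_\lambda$, and place all inputs in one copy of $V_\lambda$. Under the null distribution $\mathcal Q$, the input is standard Gaussian and the label is an independent random sign. For a unit vector $\mathbf v$, let $\mathcal P_{\mathbf v}$ be $\mathcal Q$ conditioned on
$$\epsilon\le y\,\mathbf v^\top\mathbf x\le2\epsilon.$$
This is the example of Section 2.1, with relative margin $1/2$. Let $\mathcal P_{\mathbf v}^R$ be $\mathcal P_{\mathbf v}$ conditioned on $\|\mathbf x\|\le R$. As $R\to\infty$, it converges to $\mathcal P_{\mathbf v}$ in total variation and in all moments, uniformly in $\mathbf v$.

The direction is drawn as $\mathbf v=\mathbf k\mathbf v_\lambda$, where $\mathbf k$ is uniform on the compact group $\mathsf K$ of orthogonal matrices in $G$. Write $\rho=\mathbf v^\top\mathbf v'$ for the overlap of two independent draws.

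**Lemma 9** *For every $R>2\epsilon$, the distribution $\mathcal P_{\mathbf v}^R$ has $G$-margin $1/3$.*

**Proof** By (A1), some $\mathbf H\in\mathfrak a$ has $\lambda(\mathbf H)$ as its simple largest eigenvalue on $V_\lambda$, with eigenvector $\mathbf v_\lambda$. Take $\mathbf A=\exp(T\mathbf H)\mathbf k^\top$ and $\mathbf w=e^{-T\lambda(\mathbf H)}\mathbf v_\lambda/\epsilon$. Then $y\,\mathbf w^\top\mathbf A\mathbf x=y\,\mathbf v^\top\mathbf x/\epsilon\ge1$. As $T\to\infty$, the product $\|\mathbf w\|\|\mathbf A\mathbf x\|$ tends to $|\mathbf v^\top\mathbf x|/\epsilon\le2$, uniformly on the support. ■

The next lemma ties the lower bounds to the Hilbert function. Its proof is in Appendix B.

**Lemma 10** *For every integer $s\ge1$, $\ \mathbf E|\rho|^s\le h(s)^{-1/2}$. Consequently, $\|\rho\|_s^2\le h(s)^{-1/s}\le s/\kappa_t(\lambda)$ for all $s\le t$.*

Let $p$ be the standard Gaussian measure of $[\epsilon,2\epsilon]$. Let $a_j$ be the conditional mean of the $j$-th orthonormal Hermite polynomial $\mathrm{He}_j$ on this interval. The likelihood ratio $L_{\mathbf v}=d\mathcal P_{\mathbf v}/d\mathcal Q$ equals $\sum_ja_j\mathrm{He}_j(y\,\mathbf v^\top\mathbf x)$. Hence
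$$\mathbf E_{\mathcal Q}[L_{\mathbf v}L_{\mathbf v'}]=\chi(\rho):=\sum_{j\ge0}a_j^2\rho^j,\qquad a_0=1,\qquad\sum_ja_j^2=\frac1p.\tag{5}$$
The following is the average correlation argument of Feldman et al. (2017).

**Lemma 11** *If $\operatorname{Var}_{\mathcal Q}\phi\le1$, $\tau>0$ and $u\ge1$, then*
$$\Pr_{\mathbf v}\big[\mathbf E_{\mathcal P_{\mathbf v}}\phi-\mathbf E_{\mathcal Q}\phi\ge\tau\big]\le\big(\|\chi(\rho)-1\|_u/\tau^2\big)^{u/2}.$$

**Proof** Let $B$ be the event, and suppose it has positive probability. The Cauchy–Schwarz and Hölder inequalities give
$$\tau^2\le\big\|\mathbf E[L_{\mathbf v}-1\mid B]\big\|_{L_2(\mathcal Q)}^2=\mathbf E[\chi(\rho)-1\mid\mathbf v,\mathbf v'\in B]\le\Pr[B]^{-2/u}\,\|\chi(\rho)-1\|_u.\qquad■$$

### 4.4 A lower bound for all learners

**Theorem 12** *Let $n=n_G(1/3)$. For all $\lambda\in\Lambda$ and all integers $s\ge1$,*
$$\ln h_\lambda(s)\le8n+10s+5.\tag{6}$$
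*Moreover, $\kappa_\infty(G)\lesssim n$.*

**Proof** Take $\epsilon=1/2$, so that $p>1/7$. Then $L_{\mathbf v}\le7$ and $|\chi(\rho)-1|\le7|\rho|$. Consider a learner that succeeds with $n$ examples. By Lemma 9, letting $R\to\infty$, its expected error on each $\mathcal P_{\mathbf v}$ is at most $1/4$.

Let $f(\mathbf x)\in[-1,1]$ be its mean prediction given the sample. The correlation $\mathbf E_{\mathcal P_{\mathbf v}}[yf(\mathbf x)]$ has mean at least $1/2$, so it is at least $1/4$ with probability at least $1/3$. If the sample were drawn from $\mathcal Q$ instead, $f$ would be independent of $\mathbf v$. Lemmas 10 and 11 would then bound the probability of the same event by $112^{s/2}h(s)^{-1/4}$. Changing the measure of the sample gives
$$\tfrac13\le7^n\,112^{s/2}\,h(s)^{-1/4},$$
which implies (6). Since $n\ge1$, the choice $s=n$ yields $\kappa_\infty(\lambda)\le e^{23}n$.

It remains to bound $\ln|\Lambda|$. Suppose $|\Lambda|\ge2$ and let $l=\lfloor\log_2|\Lambda|\rfloor$. Assign the $2^l$ sign vectors $\boldsymbol\sigma^\lambda\in\{\pm1\}^l$ to distinct weights, fix an inner product on $\mathfrak a$, and define
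$$\mathbf x_i=\sum_\lambda e^{-T|\lambda|^2/2}\sigma_i^\lambda\mathbf v_\lambda,\qquad1\le i\le l.$$
If $\mathbf H_\mu\in\mathfrak a$ is dual to the weight $\mu$, then
$$e^{-T|\mu|^2/2}\exp(T\mathbf H_\mu)\mathbf x_i=\sum_\lambda e^{-T|\lambda-\mu|^2/2}\sigma_i^\lambda\mathbf v_\lambda\;\longrightarrow\;\sigma_i^\mu\mathbf v_\mu\qquad(T\to\infty).$$
For large $T$, every labeling of these points thus has $G$-margin $1/3$. Under the uniform distribution with a random labeling, the expected error is at least $\frac12(1-n/l)$. Hence $n\ge l/2$. ■

### 4.5 Lower bounds for efficient learners

A learner with error $1/4$ distinguishes its data from $\mathcal Q$, on which every learner has error $1/2$. The first result bounds the distinguishing power of low-degree polynomials (Hopkins, 2018).

**Theorem 13** *Let $\delta\le1/10$ and $n+t\le\delta\kappa_t(\lambda)$. There are $\epsilon$ and $R$ with the following property. Every function $F$ of $n$ examples that is a polynomial of degree at most $t$ in the inputs, with arbitrary dependence on the labels, satisfies*
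$$\big|\mathbf E_{\mathbf v}\mathbf E_{(\mathcal P_{\mathbf v}^R)^n}F-\mathbf E_{\mathcal Q^n}F\big|\le2\sqrt{\delta\operatorname{Var}_{\mathcal Q^n}F}.$$

**Proof** First take $R=\infty$. The largest squared difference of means, over such $F$ of unit variance, is the squared norm of the part of $\mathbf E_{\mathbf v}L_{\mathbf v}^{\otimes n}$ in Hermite degrees $1,\dots,t$. By (5), this is the expected sum of the terms of degrees $1,\dots,t$ in the power series $\chi(\rho)^n$.

As $\epsilon\to0$, each $a_j$ tends to $\mathrm{He}_j(0)$, and $\sum_j\mathrm{He}_j(0)^2\rho^j=(1-\rho^2)^{-1/2}$. By Lemma 10, the squared norm tends to
$$\sum_{1\le j\le t/2}\binom{n/2+j-1}{j}\mathbf E\rho^{2j}\le\sum_{1\le j\le t/2}\Big(\frac{e(n/2+j)}j\cdot\frac{2j}{\kappa_t(\lambda)}\Big)^j\le\sum_{j\ge1}(e\delta)^j<4\delta.$$
The inequality is strict and the functions $F$ form a finite-dimensional space. The bound therefore holds for small $\epsilon$ and then for large $R$. ■

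A statistical query learner has no direct access to examples. It submits functions $\phi$ with values in $[0,1]$. If $\phi$ has mean $\mu$, the oracle $\mathrm{VSTAT}(n)$ may return any value within $\max(1/n,\sqrt{\mu(1-\mu)/n})$ of $\mu$ (Feldman et al., 2017). Empirical averages over $O(n\ln q)$ examples answer $q$ fixed queries to this accuracy, so $n\ln q$ plays the role of the sample size.

**Theorem 14** *Suppose a learner makes $q$ adaptive queries to $\mathrm{VSTAT}(n)$ and has expected error at most $1/4$ on every distribution of $G$-margin $1/3$. Put $t=8\lceil\log_2(8q+4)\rceil$. Then $nt\ge\kappa_t(\lambda)/384$ for every $\lambda\in\Lambda$.*

**Proof** Let $u=t/4$, $r=h(t)^{-1/t}\le1$ and $\epsilon=r/2$. Then $p\ge r/9$, $a_1^2\le r^2$ and $a_2^2+a_3^2\le2$. By (5),
$$|\chi(\rho)-1|\le r^2+2\rho^2+9\rho^4/r.$$
Lemma 10 gives $\|\rho\|_{4u}^2\le r$, so $\|\chi(\rho)-1\|_u\le12r$.

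Choose $R$ so that $\mathcal P_{\mathbf v}^R$ is within $1/(24n)$ of $\mathcal P_{\mathbf v}$ in total variation. Let the oracle for $\mathcal P_{\mathbf v}^R$ answer $\mu_0=\mathbf E_{\mathcal Q}\phi$ whenever this is valid. Fix the learner's randomness and consider the run in which every query receives that answer. Its queries and its output $f$ do not depend on $\mathbf v$.

Suppose an answer in this run is invalid, and put $\Delta=|\mu-\mu_0|$. Then $\Delta>1/n$, and
$$\operatorname{Var}_{\mathcal Q}\phi\le\mu_0(1-\mu_0)\le\mu(1-\mu)+\Delta\le2n\Delta^2.$$
Hence $|\mathbf E_{\mathcal P_{\mathbf v}}\phi-\mu_0|\ge\Delta/2\ge\sqrt{\operatorname{Var}_{\mathcal Q}\phi/(8n)}$. By Lemma 11, each query has an invalid answer with probability at most $2(96rn)^{u/2}$ over $\mathbf v$. The same lemma shows that $\mathbf E_{\mathcal P_{\mathbf v}}[yf]\ge1/4$ with probability at most $(192r)^{u/2}$.

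If none of these events occurs, the learner outputs $f$, and its correlation under $\mathcal P_{\mathbf v}^R$ is below $1/3$. The mean correlation is at least $1/2$, so some event occurs with probability at least $1/4$. Thus $(2q+1)(192rn)^{u/2}\ge1/4$. The choice of $u$ forces $192rn\ge1/2$, and $r\le t/\kappa_t(\lambda)$ completes the proof. ■

### 4.6 Discussion of the bounds

Let $D_\lambda$ and $\deg_\lambda$ be the dimension and degree of the projective variety defined by $\mathcal X_\lambda$. The preceding results combine as follows.

**Theorem 15** *Let $G$ be a split group.*

*i) For all $t$ and $\gamma$, a $G$-invariant learner has expected error at most $1/4$ on every distribution of $G$-margin $\gamma$, using $n\lesssim\kappa_t(G)/\gamma^2$ examples and $(nd)^{O(t)}$ operations.*

*ii) With no restriction on computation,*
$$\operatorname{price}(G)\;\asymp\;\kappa_\infty(G)\;\asymp\;1+\max_\lambda D_\lambda+\ln\sum_\lambda\deg_\lambda.$$

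**Proof** Part i) follows from Theorem 8. Together with Theorem 12, it gives $\operatorname{price}(G)\asymp\kappa_\infty(G)\asymp n_G(1/3)$.

For the last equivalence, use (A4). At $s=\lceil1+D_\lambda+\ln\deg_\lambda\rceil$, it gives $h_\lambda(s)^{1/s}\le4e$. This bounds $\kappa_\infty(G)$ from above as claimed. In the other direction, (A4) gives $s\,h_\lambda(s)^{1/s}\ge s+D_\lambda$, so $1+D_\lambda\le\kappa_\infty(\lambda)$. If $D_\lambda=0$ then $\deg_\lambda=1$. Otherwise (A3) gives $h_\lambda(D_\lambda)\ge\deg_\lambda$, and (6) yields
$$\ln\deg_\lambda\le8n_G(1/3)+10D_\lambda+5\lesssim\kappa_\infty(G).$$
Summing the degrees over $\lambda$ adds at most $\ln|\Lambda|$ to the logarithm. ■

Each term of $\kappa_t(G)$ has a matching lower bound. The term $\ln|\Lambda|$ is necessary for every learner. The term $\kappa_t(\lambda)$ is necessary in the senses of Theorems 13 and 14. Theorem 13 requires $t$ to be a small fraction of $\kappa_t(\lambda)$. For larger $t$, the inequality $\kappa_\infty(\lambda)\ge\min(t,\kappa_t(\lambda))$ shows that Theorem 12 already gives the bound for all learners. The computational bounds concern two restricted models and do not rule out every polynomial-time algorithm.

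## 5. Examples

### 5.1 Vectors, matrices and tensors

| Data and transformations | $h_\lambda(s)$ | Price | $\kappa_t(G)$ |
|---|---|---|---|
| Vectors, no transformation | $1$ | $1$ | $1$ |
| Vectors, rescaling of features | $1$, with $d$ weights | $\ln d$ | $\ln d$ |
| Vectors, all linear maps | $\binom{d+s-1}{s}$ | $d$ | $d$ |
| $m\times m$ matrices, $\mathbf X\mapsto\mathbf A\mathbf X\mathbf B^\top$ | $\binom{m+s-1}{s}^2$ | $m$ | $m+m^2/t$ |
| Order $k$ tensors, one map per mode | $\binom{m+s-1}{s}^k$ | $km\ln k$ | $m+m^k/t^{k-1}$ |
| Symmetric order $k$ tensors, one shared map | $\binom{m+ks-1}{ks}$ | $m\ln k$ | $m+m^k/t^{k-1}$ |

Table 1: Orders of magnitude for $d,m,k\ge2$. Constants are universal, except in the last column of the two tensor rows, where they depend on $k$.

The last two rows correspond to the Segre variety, of dimension $k(m-1)$ and degree $(k(m-1))!/((m-1)!)^k$, and the Veronese variety, of dimension $m-1$ and degree $k^{m-1}$. The upper bounds in the last row also apply to a homogeneous polynomial kernel whose inputs undergo an unknown linear map.

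For tensors of fixed order and $t=O(\ln d)$, the quantity $\kappa_t(G)$ is within logarithmic factors of $d$. In the two restricted models, full whitening is then nearly optimal among efficient methods at constant margin, although about $d^{1/k}$ examples contain enough information.

### 5.2 Matrix data at every margin

The price is a worst case over $\gamma$, and the overhead can be smaller at small margins. For matrices, the whole dependence can be determined.

**Theorem 16** *For row and column transformations of $m\times m$ matrices, with $m\ge2$ and $\gamma\le1/2$,*
$$n_G(\gamma)\asymp m\min(m,1/\gamma).$$

**Proof** For the upper bound, work in coordinates where $y\langle\mathbf W,\mathbf X\rangle\ge1$ and $\|\mathbf W\|\|\mathbf X\|\le1/\gamma$. The change of coordinates preserves the rank of a predictor. Put $a=\lceil8/\gamma\rceil$ and write $\mathbf W=\mathbf W_0+\mathbf W_1$, where $\mathbf W_0$ keeps the $a$ largest singular values. The operator norm of $\mathbf W_1$ is at most $\|\mathbf W\|/\sqrt a$.

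Let $\boldsymbol\Pi$ and $\boldsymbol\Pi'$ be independent copies of $\frac1a\sum_{j\le a}\mathbf g_j\mathbf g_j^\top$, with standard Gaussian $\mathbf g_j$. Viewed as vectors, $\boldsymbol\Delta=\boldsymbol\Pi-\mathbf I$ and $\boldsymbol\Delta'=\boldsymbol\Pi'-\mathbf I$ have mean zero and covariance at most $(2/a)\mathbf I$. The matrix $\hat{\mathbf W}=\mathbf W_0+\boldsymbol\Pi\mathbf W_1\boldsymbol\Pi'$ has rank at most $2a$, and
$$\langle\hat{\mathbf W}-\mathbf W,\mathbf X\rangle=\langle\boldsymbol\Delta,\mathbf X\mathbf W_1^\top\rangle+\langle\boldsymbol\Delta',\mathbf W_1^\top\mathbf X\rangle+\langle\boldsymbol\Delta\mathbf W_1\boldsymbol\Delta',\mathbf X\rangle.$$
The three terms are uncorrelated, and their second moments sum to at most $(2+2+4)/(a\gamma)^2\le1/8$. Some predictor of rank at most $2a$ therefore has error at most $1/8$. Such predictors have VC dimension $O(m\min(m,a))$ by the sign pattern bound of Warren (1968). Empirical risk minimization over them gives the upper bound.

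For the lower bound, put $a=\min(m-1,\lfloor1/(2\gamma)\rfloor)$ and take the matrix units $\mathbf E_{ij}$ with $i\le m$ and $j\le a$. Given labels $\mathbf Y\in\{\pm1\}^{m\times a}$, let $\mathbf A$ be $\mathbf Y^\top$ padded with zero rows, and let $\mathbf W=\sum_{j\le a}\mathbf E_{jj}$. Then
$$\langle\mathbf W,\mathbf A\mathbf E_{ij}\rangle=Y_{ij},\qquad\|\mathbf W\|\|\mathbf A\mathbf E_{ij}\|=a.$$
The singular matrix $\mathbf A$ is a limit of matrices with positive determinant. Every labeling of these $ma$ points thus has $G$-margin $1/(2a)\ge\gamma$. As in Theorem 12, $n_G(\gamma)\ge ma/2$. ■

## 6. Conclusions

Margin under an unknown element of a split group reduces to margin relative to the spread along highest weight vectors. The Hilbert function of these vectors determines the price of invariance up to universal constants. It also determines how far that price falls as computation increases, in the low-degree and statistical query models. A hierarchy of data-dependent regularizers that begins with whitening attains the trade-off on every distribution.

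The lower bounds use splitness, and the price of a general non-split or non-reductive group is not determined here. Nor is the dependence on each individual margin for a general split group. It would also be useful to have a learner with the same guarantees that outputs a single linear classifier, in place of solving a program for each test input.

## References

A. S. Bandeira, D. Kunisky, and A. S. Wein. Computational hardness of certifying bounds on constrained PCA problems. In *Innovations in Theoretical Computer Science*, 2020.

B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. In *Conference on Learning Theory*, 2016.

A. Barvinok. Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits. *Foundations of Computational Mathematics*, 2:393–412, 2002.

A. Barvinok. Approximating a norm by a polynomial. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1807. Springer, 2003.

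S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

R.-D. Buhai, J. Ding, and S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. In *Conference on Learning Theory*, 2024.

N. Cesa-Bianchi, A. Conconi, and C. Gentile. A second-order perceptron algorithm. *SIAM Journal on Computing*, 34(3):640–668, 2005.

M. Chardin. Une majoration de la fonction de Hilbert et ses conséquences pour l'interpolation algébrique. *Bulletin de la Société Mathématique de France*, 117:305–318, 1989.

C. Cortes, M. Mohri, and A. Rostamizadeh. Generalization bounds for learning kernels. In *International Conference on Machine Learning*, 2010.

V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, 64(2), 2017.

R. Goodman and N. R. Wallach. *Symmetry, Representations, and Invariants*. Springer, 2009.

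V. Gupta, T. Koren, and Y. Singer. Shampoo: Preconditioned stochastic tensor optimization. In *International Conference on Machine Learning*, 2018.

S. Helgason. *Groups and Geometric Analysis*. Academic Press, 1984.

S. B. Hopkins. *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University, 2018.

N. Johnston, B. Lovitz, and A. Vijayaraghavan. Computing linear sections of varieties: Quantum entanglement, tensor decompositions and beyond. In *Foundations of Computer Science*, 2023.

J. Kelner, F. Koehler, R. Meka, and D. Rohatgi. Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. In *Conference on Learning Theory*, 2024.

A. Kipnis and A. Shamir. Cryptanalysis of the HFE public key cryptosystem by relinearization. In *CRYPTO*, 1999.

A. W. Knapp. *Lie Groups Beyond an Introduction*. Birkhäuser, second edition, 2002.

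H. Luo, A. Agarwal, N. Cesa-Bianchi, and J. Langford. Efficient second order online learning by sketching. In *Advances in Neural Information Processing Systems*, 2016.

J. Martens and R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. In *International Conference on Machine Learning*, 2015.

A. Perelomov. *Generalized Coherent States and Their Applications*. Springer, 1986.

S. Ross, P. Mineiro, and J. Langford. Normalized online learning. In *Uncertainty in Artificial Intelligence*, 2013.

H. Shao, O. Montasser, and A. Blum. A theory of PAC learnability under transformation invariances. arXiv:2202.07552, 2022.

P. K. Shivaswamy and T. Jebara. Maximum relative margin and data-dependent regularization. *Journal of Machine Learning Research*, 11:747–788, 2010.

J. Sokolić, R. Giryes, G. Sapiro, and M. R. D. Rodrigues. Generalization error of invariant classifiers. In *Artificial Intelligence and Statistics*, 2017.

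N. Srebro and S. Ben-David. Learning bounds for support vector machines with learned kernels. In *Conference on Learning Theory*, 2006.

V. Vapnik. *The Nature of Statistical Learning Theory*. Springer, 1995.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133:167–178, 1968.

Y. Ying and C. Campbell. Generalization bounds for learning the kernel. In *Conference on Learning Theory*, 2009.

## Appendix A. Standard facts about split groups

Facts (A1)–(A3) can be found in Knapp (2002) and Goodman and Wallach (2009). Fix a system of positive roots $\alpha$, with coroots $\alpha^\vee$ and half-sum $\varrho$.

**(A1) Highest weights.** The space $\mathbb R^d$ is an orthogonal sum of irreducible subspaces, each of which remains irreducible over $\mathbb C$. Each is determined, up to an isometry commuting with $G$, by its highest weight $\lambda\in\mathfrak a^*$. A highest weight vector satisfies $\mathbf H\mathbf v_\lambda=\lambda(\mathbf H)\mathbf v_\lambda$ for all $\mathbf H\in\mathfrak a$. If $\alpha(\mathbf H)>0$ for every positive root, then $\lambda(\mathbf H)$ is the simple largest eigenvalue of $\mathbf H$ on $V_\lambda$.

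**(A2) Schur orthogonality.** The complexified group has a compact subgroup acting unitarily and irreducibly on $V_\lambda\otimes\mathbb C$. If $\mathbf U$ is uniform on this subgroup, then $\mathbf e=\sqrt{\dim V_\lambda}\,\mathbf U\mathbf v_\lambda$ satisfies $\mathbf E[\mathbf e\mathbf e^*]=\mathbf I$.

**(A3) Weyl's formula.** The span of $\{\mathbf v^{\otimes s}:\mathbf v\in\mathcal X_\lambda\}$ is the complexification of a real invariant subspace with highest weight $s\lambda$. Its orthogonal complement is also invariant, since $G$ is closed under transposition. With $l_\alpha=\langle\lambda,\alpha^\vee\rangle\ge0$ and $r_\alpha=\langle\varrho,\alpha^\vee\rangle\ge1$,
$$h_\lambda(s)=\prod_{\alpha>0}\Big(1+\frac{s\,l_\alpha}{r_\alpha}\Big).$$
This is the Hilbert function of the irreducible projective variety defined by $\mathcal X_\lambda$. It is a polynomial with non-negative coefficients and leading term $\deg_\lambda s^{D_\lambda}/D_\lambda!$.

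**(A4) Hilbert functions.** Noether normalization and the bound of Chardin (1989) give
$$\binom{s+D_\lambda}{s}\le h_\lambda(s)\le\deg_\lambda\binom{s+D_\lambda}{s}.$$

**(A5) Integration formulas** (Helgason, 1984, Ch. I §5 and Ch. IV §6). Let $\mathsf{KAN}$ be the Iwasawa decomposition of the semisimple part of $G$, and write its elements as $g=k(g)\exp(H(g))n(g)$. Let $\bar{\mathsf N}=\mathsf N^\top$, and let $\mathsf M$ be the centralizer of $\mathsf A$ in $\mathsf K$. For a suitably normalized Haar measure on $\bar{\mathsf N}$ and every continuous right $\mathsf M$-invariant $F$,
$$\int_{\mathsf K}F(k)\,dk=\int_{\bar{\mathsf N}}F(k(\bar n))\,e^{-2\varrho(H(\bar n))}\,d\bar n.$$
For split groups and strictly dominant $\nu$, the Gindikin–Karpelevich formula states that
$$\int_{\bar{\mathsf N}}e^{-(\nu+\varrho)(H(\bar n))}\,d\bar n=\prod_{\alpha>0}\frac{\beta(\langle\nu,\alpha^\vee\rangle)}{\beta(r_\alpha)},\qquad\beta(x):=\frac{\Gamma(x/2)}{\Gamma((x+1)/2)}.$$

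## Appendix B. Proof of Lemma 10

By invariance of Haar measure, $\rho$ has the distribution of $\mathbf v_\lambda^\top\mathbf k\mathbf v_\lambda$. The group $\mathsf M$ preserves the highest weight line and acts on it by signs. Hence $F(k)=|\mathbf v_\lambda^\top k\mathbf v_\lambda|^s$ is right $\mathsf M$-invariant.

Since $\mathsf N$ fixes $\mathbf v_\lambda$, every $\bar n\in\bar{\mathsf N}$ satisfies
$$1=\mathbf v_\lambda^\top\bar n\,\mathbf v_\lambda=e^{\lambda(H(\bar n))}\,\mathbf v_\lambda^\top k(\bar n)\mathbf v_\lambda.$$
Applying (A5) with $\nu=s\lambda+\varrho$ gives
$$\mathbf E|\rho|^s=\int_{\bar{\mathsf N}}e^{-(s\lambda+2\varrho)(H(\bar n))}\,d\bar n=\prod_{\alpha>0}\frac{\beta(r_\alpha+s\,l_\alpha)}{\beta(r_\alpha)}.$$

The digamma function $\psi$ is concave, so
$$\psi\big(\tfrac{x+1}2\big)-\psi\big(\tfrac x2\big)\ge\tfrac12\Big(\psi\big(\tfrac x2+1\big)-\psi\big(\tfrac x2\big)\Big)=\frac1x.$$
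Thus $\sqrt x\,\beta(x)$ has a non-positive logarithmic derivative and is non-increasing. Each factor in the product is therefore at most $(1+s\,l_\alpha/r_\alpha)^{-1/2}$. By (A3), the product is at most $h_\lambda(s)^{-1/2}$. The remaining inequalities of the lemma follow from Definition 3. ■
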